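\documentclass[preprint,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Delay-Compensated Control of the Linearized ARZ Model:\\
Explicit Kernels and a Short Stability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a stabilization theorem of Cao, Xu and Liu for the linearized Aw-Rascle-Zhang (ARZ) model of congested traffic with a known constant input delay $D$ of any size. The theorem states that their backstepping controller yields exponential stability in the supremum norm when the product $\kappa$ of the two reflection coefficients is less than one.
We observe that the plant has a d'Alembert-type general solution, and that a formula of the same kind solves the kernel equations. A conservation law shows that the controller predicts one integral of the state $D$ units of time ahead. It follows that, after time $D$, each round trip of the waves multiplies the whole closed-loop state by $-\kappa$.
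The argument needs no successive approximation, no inverse kernels and no small-gain theorem. It also gives the exact decay rate and shows that $\kappa<1$ is necessary for this controller. An example writes out the control law in elementary terms.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Hyperbolic partial differential equations (PDEs) describe how disturbances travel through a medium, and stop-and-go waves on a freeway are a familiar instance. A standard description of these waves is the Aw-Rascle-Zhang (ARZ) model \cite{aw,zhang}. Yu and Krstic \cite{yu} stabilized its linearization by ramp metering, using the backstepping method for $2\times2$ systems \cite{vazquez}. The kernels of that design are commonly computed numerically \cite{yurl} or learned by neural operators \cite{neural}.

In practice a control command reaches the road with a delay. Qi, Mo and Krstic \cite{qi} compensated a delay in an in-domain actuator, under an upper bound on its length. Cao, Xu and Liu \cite{cao} treated ramp metering with an arbitrarily large constant delay and with reflection at the actuated boundary. Their main result \cite[Theorem~3]{cao} is exponential stability of the linearized closed loop in the supremum norm, provided that the reflection coefficients satisfy $|kk_0|<1$.

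The proof in \cite{cao} has three stages. Five kernels are constructed, two of them by appeal to \cite{vazquez} and the others by successive approximation over several characteristic regions. Five further kernels invert the transformation. A small-gain argument in weighted norms then handles the target system. A later paper of the same authors \cite{cao2}, on a different hyperbolic plant, also uses successive approximation and an invertible transformation, and it tracks the terms created by jumps of the kernels.

The purpose of this work is to prove the theorem of \cite{cao} directly, for the same plant, controller, norm and initial data. There are three contributions.

First, the kernel equations are solved explicitly. The two delay-free kernels are an exponential and a constant. The remaining ones are built from that exponential and a piecewise polynomial.

Second, every trajectory of the plant is expressed through one function $Z$ of one variable. The control law is shown to be equivalent to the recursion $Z(s+T)=-kk_0Z(s)$ after an initial interval, where $T$ is the round-trip time of the waves. Jumps of the kernels or of the data need no separate treatment.

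Third, existence, uniqueness and exponential stability are read off from this recursion. It also shows that the condition $|kk_0|<1$ is necessary for this controller, and it gives the best decay rate.

The ideas behind these steps have a long history. Hyperbolic boundary value problems were reduced to delay equations in \cite{cooke,karafyllis}, and wave motions were parametrized by a single function in \cite{mounier}. The linearized ARZ equations were solved by Laplace transform in \cite{belletti}. Predictor feedback goes back to \cite{manitius,artstein}. Its agreement with backstepping for finite-dimensional plants is shown in \cite{ks}, and an operator version is given in \cite{feng}. The difference equation produced by an uncancelled reflection is central to \cite{auriol}. What is added here is the explicit solution of the kernel equations of \cite{cao} and the resulting proof. The formulas rely on the particular coefficients of the linearized ARZ model. No claim is made for general $2\times2$ systems or for the nonlinear model.

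Section~\ref{sec2} recalls the plant and the controller. Section~\ref{sec3} contains the proof, Section~\ref{sec4} works out the control law, and Section~\ref{sec5} concludes.

\begin{notation}
All functions are real, Borel measurable and bounded on bounded sets. As in \cite{cao}, $\mathcal L^\infty(0,L)$ carries the norm $\|f\|_{L^\infty}=\sup_{[0,L]}|f|$. First-order PDEs hold in the characteristic sense, that is, in integrated form along every characteristic line. Boundary conditions are imposed for $t>0$, so the initial data need not be compatible with them. The proofs are unchanged if one uses essential suprema and requires the equations to hold almost everywhere.
\end{notation}

\section{Problem Formulation}\label{sec2}

\subsection{Linearized ARZ model}

Consider a road of length $L>0$ with relaxation time $\tau>0$, pressure exponent $\gamma$, and equilibrium speed and pressure $v^\star$ and $p^\star$. In the congested regime the two wave speeds
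\[
\lambda=v^\star,\qquad \mu=\gamma p^\star-v^\star
\]
are positive. The plant studied in \cite{cao} is, for $0\le x\le L$,
\begin{align}
\bar w_t+\lambda\bar w_x&=0,\label{w}\\
\bar v_t-\mu\bar v_x&=c(x)\bar w,\label{v}\\
\bar w(0,t)&=-k_0\bar v(0,t),\label{inlet}\\
\bar v(L,t)&=k\bar w(L,t)+U(t-D),\label{outlet}
\end{align}
where $U$ is the control, $D>0$ is the delay, and
\[
E(x)=e^{-x/(\tau\lambda)},\qquad c(x)=-\frac{E(x)}{\tau},\qquad k_0=\frac{\mu}{\lambda},\qquad k=E(L).
\]
The single value $\bar v(0,0)$ has no influence on the solution and is disregarded. We use the positive constants
\[
\kappa=kk_0,\qquad T=\frac L\lambda+\frac L\mu,\qquad a=\frac1{\tau(\lambda+\mu)},\qquad \vartheta=\frac DL,
\]
and note that
\begin{align}
a(1+k_0)=\frac1{\tau\lambda}.\label{aid}
\end{align}

\subsection{Input delay and controller}

The commands in transit form the state $u$ of the equation $\vartheta u_t=u_x$ with $u(L,t)=U(t)$. Equivalently,
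\begin{align}
u(x,t)=U(t-D+\vartheta x),\label{u}
\end{align}
where $u(\cdot,0)$ supplies the values of $U$ on $[-D,0]$. For $t>0$ the controller of \cite{cao} is
\begin{align}
U(t)=\int_0^L\big[P(L,y)u(y,t)+M(L,y)\bar w(y,t)+N(L,y)\bar v(y,t)\big]\,dy.\label{law}
\end{align}
Its kernels are defined by the following equations, which are those of \cite{cao} after substituting $k_0\lambda=\mu$. On the triangle $0\le y\le x\le L$,
\begin{align}
\mu K^{11}_x-\lambda K^{11}_y&=c(y)K^{12}, & K^{12}_x+K^{12}_y&=0,\label{K}\\
K^{11}(x,x)&=aE(x), & K^{12}(x,0)&=-K^{11}(x,0).\label{Kb}
\end{align}
On the square $[0,L]^2$, with \eqref{MNb} imposed for $x>0$,
\begin{align}
M_x-\vartheta\lambda M_y&=\vartheta c(y)N, & N_x+\vartheta\mu N_y&=0,\label{MN}\\
M(x,L)&=\kappa N(x,L), & M(x,0)&=-N(x,0),\label{MNb}\\
M(0,y)&=K^{11}(L,y), & N(0,y)&=K^{12}(L,y).\label{MN0}
\end{align}
Finally, for $0\le y\le x\le L$,
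\begin{align}
P(x,y)=\frac{\vartheta\lambda}{k}M(x-y,L).\label{P}
\end{align}

\section{Main results}\label{sec3}

\subsection{Explicit kernel functions}

Define $g$ and $h$ on $[-L/\mu,\infty)$ by setting $h=0$ on $[-L/\mu,L/\lambda]$ and
\begin{align}
g(s)=a+a\mu\int_0^sh(r)\,dr,\qquad
h(s+T)=-\kappa h(s)-(k+\kappa)g(s)\quad(s>-L/\mu).\label{gh}
\end{align}
The starting interval has length $T$, and \eqref{gh} gives $h$ and then $g$ on each following interval of length $T$. Both functions are therefore piecewise polynomial.

\begin{theorem}\label{th1}
The only bounded solution of \eqref{K}--\eqref{Kb} is
\begin{align}
K^{11}(x,y)=aE(y),\qquad K^{12}(x,y)=-a.\label{Ksol}
\end{align}
For every $D>0$, a bounded solution of \eqref{MN}--\eqref{MN0} is
\begin{align}
M(x,y)=h\Big(\vartheta x+\frac y\lambda\Big)+E(y)\,g\Big(\vartheta x-\frac y\mu\Big),\qquad
N(x,y)=-(g+h)\Big(\vartheta x-\frac y\mu\Big).\label{MNsol}
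\end{align}
\end{theorem}

\begin{proof}
Since $\lambda E'=c$, the pair \eqref{Ksol} solves \eqref{K}--\eqref{Kb}. For the difference of two solutions, $K^{12}=\varphi(x-y)$ for some $\varphi$, and $K^{11}$ vanishes on the diagonal. Integrating \eqref{K} from the diagonal to $(x,0)$ gives $|\varphi(x)|=|K^{11}(x,0)|\le a\int_0^x|\varphi|$. Hence $\varphi=0$ by Gronwall's inequality, and then $K^{11}=0$.

In \eqref{MNsol}, the function $N$ and the first term of $M$ are constant along their respective characteristics. With $g$ and $h$ evaluated at $\vartheta x-y/\mu$, the second term of $M$ satisfies
\[
(\partial_x-\vartheta\lambda\partial_y)(Eg)=\vartheta E\Big[\frac g\tau+\Big(1+\frac\lambda\mu\Big)a\mu h\Big]=\frac{\vartheta E}{\tau}(g+h)=\vartheta cN.
\]
This proves \eqref{MN}. In \eqref{MNb}, the condition at $y=0$ is immediate, and the condition at $y=L$ is \eqref{gh} with $s=\vartheta x-L/\mu$. Condition \eqref{MN0} holds because $g=a$ and $h=0$ on $[-L/\mu,L/\lambda]$.
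\end{proof}

Uniqueness of $M$ and $N$ will follow from Lemma~\ref{lem2}.

\subsection{The general solution and the predictor identity}

The plant can be solved in the same way. Along with it we compute the quantity
\begin{align}
Y(t)=a\int_0^L\big[E(y)\bar w(y,t)-\bar v(y,t)\big]\,dy.\label{Y}
\end{align}

\begin{lemma}\label{lem1}
The solutions of \eqref{w}--\eqref{inlet} are exactly the pairs
\begin{align}
\bar w(x,t)=-k_0Z\Big(t-\frac x\lambda\Big),\qquad
\bar v(x,t)=H\Big(t+\frac x\mu\Big)+E(x)\,G\Big(t-\frac x\lambda\Big),\label{rep}
\end{align}
where $H$ is any function on $[-L/\lambda,\infty)$, $G(s)=a\mu\int_0^sH(r)\,dr$ and $Z=G+H$. With $s=t-L/\lambda$, the outlet condition \eqref{outlet} reads
\begin{align}
H(s+T)+\kappa H(s)+(k+\kappa)G(s)=U(t-D),\label{step}
\end{align}
and
\begin{align}
Y(t)=kG(s)-G(s+T).\label{YG}
\end{align}
For every initial state and every input $U$, the plant \eqref{w}--\eqref{outlet} has exactly one solution.
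\end{lemma}

\begin{proof}
One may prescribe $Z$ instead of $H$, because the relation between them is $G'=a\mu(Z-G)$ with $G(0)=0$, that is,
\begin{align}
G(s)=a\mu\int_0^se^{-a\mu(s-r)}Z(r)\,dr,\qquad H=Z-G.\label{filter}
\end{align}
The general solution of \eqref{w} is $\bar w=-k_0Z(t-x/\lambda)$ with $Z$ arbitrary. Evaluating $G$ and $H$ at $t-x/\lambda$ and using \eqref{aid}, we find
\[
(\partial_t-\mu\partial_x)(EG)=E\Big[\frac{k_0}{\tau}G+(1+k_0)a\mu H\Big]=\frac{k_0E}{\tau}(G+H)=c\bar w .
\]
So the general solution of \eqref{v} is $\bar v=\psi(t+x/\mu)+E(x)G(t-x/\lambda)$ with $\psi$ arbitrary. The inlet condition \eqref{inlet} says that $\psi=Z-G=H$ on $(0,\infty)$. This proves \eqref{rep}, and setting $x=L$ gives \eqref{step}. By \eqref{aid} again,
\[
\partial_x\Big[E(x)G\Big(t-\frac x\lambda\Big)-G\Big(t+\frac x\mu\Big)\Big]
=-aE(x)(G+k_0Z)\Big(t-\frac x\lambda\Big)-aH\Big(t+\frac x\mu\Big)=a(E\bar w-\bar v),
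\]
and integration over $[0,L]$ gives \eqref{YG}.

Finally, prescribing $\bar w(\cdot,0)$ amounts to prescribing $Z$, and hence $G$ and $H$, on $[-L/\lambda,0]$. Prescribing $\bar v(\cdot,0)$ then amounts to prescribing $H$ on $(0,L/\mu]$. From there \eqref{step} continues $H$ uniquely, one interval of length $T$ at a time.
\end{proof}

The next lemma identifies the right-hand side of \eqref{law} as a future value of $Y$.

\begin{lemma}\label{lem2}
Let $M,N,P$ be any bounded solution of \eqref{MN}--\eqref{P}. For every solution of \eqref{w}--\eqref{outlet}, with any input $U$, and for all $t\ge0$ and $x\in[0,L]$,
\begin{align}
Y(t+\vartheta x)=\int_0^xP(x,y)u(y,t)\,dy+\int_0^L\big[M(x,y)\bar w(y,t)+N(x,y)\bar v(y,t)\big]\,dy.\label{pred}
\end{align}
Consequently $M(x,\cdot)$, $N(x,\cdot)$ and $P(x,\cdot)$ are unique up to null sets for each $x$.
\end{lemma}

\begin{proof}
For $(\xi,y)\in[0,x]\times[0,L]$ put
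\[
A(\xi,y)=M(x-\xi,y)\,\bar w(y,t+\vartheta\xi),\qquad
B(\xi,y)=N(x-\xi,y)\,\bar v(y,t+\vartheta\xi).
\]
In each product, both factors are Lipschitz along the same family of lines. The product rule on these lines, together with \eqref{w}, \eqref{v} and \eqref{MN}, gives
\[
A_\xi+\vartheta\lambda A_y=-\vartheta cN\bar w,\qquad
B_\xi-\vartheta\mu B_y=\vartheta cN\bar w .
\]
Integrate each identity over the rectangle, first along its own lines and then across them by Fubini's theorem. The right-hand sides cancel in the sum, so
\begin{align}
\Big[\int_0^L(A+B)\,dy\Big]_{\xi=0}^{\xi=x}
=\vartheta\int_0^x\big[\mu B-\lambda A\big]_{y=0}^{y=L}\,d\xi.\label{cons}
\end{align}
Now use \eqref{MNb}. At $y=0$ we have $\mu B-\lambda A=N\cdot(\mu\bar v+\lambda\bar w)=0$ by \eqref{inlet}. At $y=L$, by \eqref{outlet}, \eqref{u} and \eqref{P},
\[
\vartheta(\mu B-\lambda A)=\frac{\vartheta\lambda}{k}M\cdot(\bar v-k\bar w)=P(x,\xi)\,u(\xi,t).
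\]
At $\xi=x$ the integral on the left of \eqref{cons} equals $Y(t+\vartheta x)$, by \eqref{MN0} and \eqref{Ksol}. Thus \eqref{cons} is \eqref{pred}.

For uniqueness take $t=0$. By Lemma~\ref{lem1} the three initial functions in \eqref{pred} can be chosen freely, and the left-hand side does not involve the kernels.
\end{proof}

\subsection{Stability analysis}

We can now prove the main theorem. The estimate \eqref{decay} is \cite[Theorem~3]{cao}, with the rate made explicit. Let
\[
\Psi(t)=\|\bar w(\cdot,t)\|_{L^\infty}+\|\bar v(\cdot,t)\|_{L^\infty}+\|u(\cdot,t)\|_{L^\infty}.
\]

\begin{theorem}\label{th2}
Let $D>0$. For all initial data $\bar w(\cdot,0),\bar v(\cdot,0),u(\cdot,0)\in\mathcal L^\infty(0,L)$, the closed-loop system \eqref{w}--\eqref{outlet}, \eqref{u}, \eqref{law} has a unique solution, and
\begin{align}
(\bar w,\bar v,u)(\cdot,t+T)=-\kappa\,(\bar w,\bar v,u)(\cdot,t),\qquad t>D.\label{trip}
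\end{align}
If $\kappa=|kk_0|<1$, there is a constant $\tilde c$, independent of the initial data, such that
\begin{align}
\Psi(t)\le\tilde c\,e^{-\sigma t}\,\Psi(0)\quad\text{for all }t\ge0,\qquad
\sigma=\frac1T\ln\frac1\kappa>0.\label{decay}
\end{align}
No larger rate is possible. If $\kappa\ge1$, the closed-loop system is not exponentially stable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem2} with $x=L$, a trajectory of the plant obeys \eqref{law} if and only if $U(t-D)=Y(t)$ for $t>D$. Subtracting \eqref{YG} from \eqref{step} gives $U(t-D)-Y(t)=Z(s+T)+\kappa Z(s)$, where $s=t-L/\lambda$. The control law is therefore equivalent to
\begin{align}
Z(s+T)=-\kappa Z(s),\qquad s>D-L/\lambda.\label{rec}
\end{align}
As in Lemma~\ref{lem1}, the initial data and \eqref{step} for $0<t\le D$ determine $Z$ on $[-L/\lambda,D+L/\mu]$. The recursion \eqref{rec} continues $Z$ uniquely, and then \eqref{filter}, \eqref{rep} and \eqref{step} define the unique closed-loop solution. On a bounded time interval this construction consists of finitely many shifts, linear combinations and integrations, all with bounded coefficients. Hence there is a constant $C_0$, independent of the data, with
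\begin{align}
\Psi(t)\le C_0\Psi(0),\qquad 0\le t\le D+T.\label{finite}
\end{align}

Let $t>D$. For $\bar w$, the identity \eqref{trip} is \eqref{rec}. For $\bar v$, put $R(s)=G(s+T)+\kappa G(s)$ for $s>D-L/\lambda$. By \eqref{rec} we have $H(s+T)+\kappa H(s)=-R(s)$, so $R'=-a\mu R$. It follows from \eqref{rep} and \eqref{aid} that
\[
\bar v(x,t+T)+\kappa\bar v(x,t)=E(x)R\Big(t-\frac x\lambda\Big)-R\Big(t+\frac x\mu\Big)
=\big[E(x)-e^{-a(1+k_0)x}\big]R\Big(t-\frac x\lambda\Big)=0 .
\]
By \eqref{Y} the same identity holds for $Y$, and hence for $u(x,t)=Y(t+\vartheta x)$. This proves \eqref{trip}.

Thus $\Psi(t+mT)=\kappa^m\Psi(t)$ for $t>D$ and $m=0,1,2,\dots$. If $\kappa<1$, this and \eqref{finite} give \eqref{decay} with $\tilde c=C_0e^{\sigma(D+T)}$.

For the last two assertions take $Z(s)=\kappa^{s/T}\cos(\pi s/T)$, and define the state and the input, including its initial history, by \eqref{filter}, \eqref{rep} and \eqref{step}. Since \eqref{rec} holds, this is a closed-loop solution, and for $t>D$ it has $\Psi(t+mT)=\kappa^m\Psi(t)$ with $\Psi(t)>0$.
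\end{proof}

\begin{remark}
The quantity $Y$ has a physical meaning. Let $\tilde\rho$, $\tilde v$ and $\tilde q$ be the deviations of density, speed and flow from equilibrium, and let $\rho^\star$ be the equilibrium density. In the Riemann coordinates of \cite{cao} one has $E\bar w-\bar v=\tilde q-\rho^\star\tilde v$, which equals $v^\star\tilde\rho$ to first order. So \eqref{law} is
\[
U(t)=\frac{v^\star}{\tau\gamma p^\star}\int_0^L\tilde\rho(x,t+D)\,dx,
\]
a proportional feedback of the predicted number of excess vehicles on the road. In the present notation, the target variables of \cite{cao} are $\alpha=\bar w$, $\beta=Z(t+x/\mu)$ and $z=u-Y(t+\vartheta x)$.
\end{remark}

\section{Worked example}\label{sec4}

This section is not needed for the proof. Since $a\mu(k+\kappa)=\kappa/\tau$, the recursion \eqref{gh} can be written as $g'(s+T)=-\kappa\,[g'(s)+g(s)/\tau]$. By Pascal's rule its solution is
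\[
g(s)=a+a\sum_{j\ge1}(-\kappa)^j\sum_{i=1}^{j}\binom{j-1}{i-1}\frac{(s+L/\mu-jT)_+^{\,i}}{\tau^i\,i!},
\]
where $r_+=\max\{r,0\}$. For each $s$ only finitely many terms are nonzero.

If $D\le L/\lambda$, only the first step of \eqref{gh} is used, namely $h=-a(k+\kappa)$ on $(L/\lambda,L/\lambda+T]$. The controller \eqref{law} then becomes
\begin{align}
U(t)=Y(t)-\frac{k}{\tau\lambda}\int_{L-\lambda D}^{L}\bar w(y,t)\,dy-a\mu\int_{t-D}^tU(r)\,dr.\label{short}
\end{align}
The comparison simulation in \cite{cao} has $L=1000$~m, $\tau=60$~s, $\lambda=8$~m/s, $\mu=24$~m/s and $D=40$~s. Since $L/\lambda=125$~s, formula \eqref{short} applies, with $a=1/1920$~m$^{-1}$. Here $\kappa=3e^{-25/12}\approx0.374$ and $T=500/3$~s, so the linearized closed loop decays at the rate $\sigma\approx5.9\times10^{-3}$~s$^{-1}$. By Theorem~\ref{th2} this rate is the same for every delay, although the constant $\tilde c$ may depend on $D$.

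\section{Conclusion}\label{sec5}

We have reproved the stability theorem of \cite{cao} for the linearized congested ARZ model with a known constant input delay. Explicit formulas solve both the plant and the kernel equations, and a conservation law turns the controller into a scalar recursion. The closed loop is exponentially stable exactly when $|kk_0|<1$, at a rate that does not depend on the delay. The scalar equation \eqref{step} may also be useful for studying a mismatch between the true and the assumed delay, which is not considered here.

\end{document}
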